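\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\PX}{\mathcal{P}(\mathcal{X})}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\dg}{$(\dagger)$}
\newcommand{\ddg}{$(\ddagger)$}
\newcommand{\Rrel}{R^{\mathrm{rel}}}
\newcommand{\Ropt}{R^{\mathrm{opt}}_N}

\begin{document}

\begin{center}
\textbf{\Large Sharp Rates of Asymptotic Optimality\\[4pt] for the Lagrangian Index Policy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{\large Abstract:} We study how fast the Lagrangian Index Policy (LIP) approaches optimality in restless bandits with $N$ identical arms and average reward. Avrachenkov, Borkar and Shah proved its asymptotic optimality, without a rate, under a global attractor hypothesis. We give a rate under a weaker hypothesis and show that it is attained: for an open set of four-state arms, each with a suitable budget, the global attractor hypothesis holds and the optimality gap is $\Theta(1/\log N)$. If the attractor is also stable, the gap is $O(1/\sqrt N)$, which proves a conjecture of Gast, Gaujal and Yan, and any $o(N)$ arms are asymptotically independent. At a stable singular attractor with non-degenerate noise we determine the reward up to $O(1/N)$. When the transition probabilities are positive, the results for a stable fixed point need only a dense basin of attraction. For generic data, mean field convergence from almost every initial condition already gives an exponentially small gap.

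\section{Introduction}

\subsection{Background}

A restless bandit \cite{Whittle} consists of $N$ two-action Markov decision processes, called arms, of which a prescribed number must be active at each time. The usual heuristics rank the states by an index and activate the arms with the highest ranks; see \cite{Nino} for a survey. The Lagrangian index of a state is the difference between its active and passive Q-values at the Lagrange multiplier of Whittle's relaxation \cite{Brown,GGY2,ABS}. Unlike the Whittle Index Policy (WIP), the resulting Lagrangian Index Policy (LIP) is defined whether or not the arms are indexable.

Asymptotic optimality of index policies goes back to Weber and Weiss \cite{Weber} and Verloop \cite{Verloop}. Avrachenkov, Borkar and Shah \cite[Section 4]{ABS} proved it for LIP under the Global Attractor Hypothesis \dg, which says that every mean field trajectory converges to one fixed point $\nu^*$. They also showed that any fixed number of arms become independent. Their argument sends $N$ to infinity before the time horizon and gives no rate.

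The best known rate for index policies is due to Gast, Gaujal and Yan \cite{GGY1,GGY2}. It is exponential in $N$, but it needs two further assumptions. The attraction must be uniform in the initial condition, which amounts to adding Lyapunov stability to \dg. Also, $\nu^*$ must be \emph{non-singular}, that is, the relaxed optimal policy must randomize in some state. For the singular case, \cite{GGY1} gives a two-state example whose distance to the relaxed bound is of order $1/\sqrt N$. Section 4 of the arXiv version of that paper conjectures the rate $O(1/\sqrt N)$ for all singular global attractors. To our knowledge this conjecture has remained open, and no rate was known under \dg\ alone.

A different line of work changes the policy. Without any attractor hypothesis, suitable non-index policies have gap $O(1/\sqrt N)$ \cite{Hong1,Hong2}, and smaller gaps under non-degeneracy and local stability \cite{Hong3,GN,Hong4}. Over a finite horizon, a Gaussian control problem yields a policy with gap $\tilde O(1/N)$ in degenerate cases \cite{YWY}. These results do not bound the loss of LIP.

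We keep the policy of \cite{ABS} and prove the following.
\begin{enumerate}
\item A finite-$N$ bound holds for all data. It gives a necessary and sufficient condition, implied by \dg, for asymptotic optimality as $N$ and the horizon grow in an arbitrary manner (Theorem~\ref{thm:general}).
\item If $\nu^*$ is also stable, the gap is $O(1/\sqrt N)$ (Theorem~\ref{thm:stable}). This proves the conjecture of \cite{GGY1} for the uniform attractors considered there. In the singular case with non-degenerate noise, the reward equals $\Rrel-\kappa/\sqrt N+O(1/N)$, where $\Rrel$ is the relaxed value and $\kappa$ is given by a Gaussian recursion (Theorem~\ref{thm:second}).
\item For positive transition probabilities, these results need only a dense basin of attraction. For generic data, convergence from almost every initial condition implies stability, and hence an exponential rate (Theorem~\ref{thm:generic}). LIP can be exponentially close to optimal even in the presence of an attracting cycle (Theorem~\ref{thm:cycle}).
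\item Hypothesis \dg\ alone implies no polynomial rate. The gap between LIP and the best policy can be $\Theta(1/\log N)$, which matches the bound in item 1 (Theorem~\ref{thm:log}). LIP and WIP coincide in this example, so the conjecture of \cite{GGY1} is false if attraction is understood pointwise, as in \dg.
\end{enumerate}

The next subsection sets up the model. Section~\ref{sec:general} proves the general bound, Section~\ref{sec:stable} treats stable fixed points, and Section~\ref{sec:examples} contains the two examples. The probabilistic results that we quote are stated in the Appendix.

\subsection{Model Formulation and Index Policies}

There are $N\ge2$ arms with states $X^j_t\in\X=\{1,\dots,d\}$ and controls $U^j_t\in\{0,1\}$. Given the states and controls, the arms move independently with kernel $p(\cdot|i,u)$ and earn $r(i,u)$. As in \cite{ABS}, a single arm is assumed irreducible under every stationary policy. Fix $\alpha\in(0,1)$ and integers $0\le M_N\le N$ with $|M_N-\alpha N|\le1$, and put $\alpha_N=M_N/N$.

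\medskip
\noindent\textbf{($P_0$)} Maximize $\liminf_n\frac1{nN}\sum_{t<n}\sum_jE[r(X^j_t,U^j_t)]$ subject to $\sum_jU^j_t=M_N$ for all $t$.

\medskip
\noindent\textbf{($P_1$)} Maximize the stationary reward of one arm over the stationary randomized policies whose activation frequency is $\alpha$.

\medskip
Denote the two values by $\Ropt$ and $\Rrel$. For a subsidy $\lambda$, let $g_\lambda,Q_\lambda,V_\lambda$ solve
\[
Q_\lambda(i,u)=r(i,u)+\lambda(1-u)-g_\lambda+\sum_jp(j|i,u)V_\lambda(j),\qquad V_\lambda(i)=\max_uQ_\lambda(i,u),
\]
and put $\gamma_\lambda(i)=Q_\lambda(i,1)-Q_\lambda(i,0)$. Linear programming duality gives $\Rrel=\min_\lambda\{g_\lambda-\lambda(1-\alpha)\}$ \cite{Altman}. Fix any minimizer $\lambda_*$, called a Lagrange multiplier. The \emph{Lagrangian index} is $\gamma=\gamma_{\lambda_*}$.

Let $V=V_{\lambda_*}$, $\chi(i,0)=\gamma(i)^+$ and $\chi(i,1)=\gamma(i)^-$, where $x^\pm=\max(\pm x,0)$. Then
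\begin{equation}\label{eq:identity}
r(i,u)=\Rrel+\lambda_*(u-\alpha)-\chi(i,u)+V(i)-\sum_jp(j|i,u)V(j).
\end{equation}
So the average reward per arm of any feasible policy over $n$ steps is
\begin{equation}\label{eq:loss}
B_N-\frac1{nN}\sum_{t<n}\sum_jE[\chi(X^j_t,U^j_t)]+O(1/n),\qquad B_N:=\Rrel+\lambda_*(\alpha_N-\alpha),
\end{equation}
uniformly in $N$. Writing $R_N$ for the long-run reward of LIP, we get
\[
0\le\Ropt-R_N\le\Delta_N:=B_N-R_N .
\]
When $M_N=\alpha N$, the quantity $\Delta_N$ is the usual gap to the relaxation.

Problem ($P_1$) has an optimal policy $\varphi_*$ that randomizes in at most one state \cite{Ross,Altman}. Let $\nu^*$ be its stationary law. By \eqref{eq:identity}, $\varphi_*$ uses only pairs $(i,u)$ with $\chi(i,u)=0$. We can therefore number the states so that $\gamma(1)\ge\dots\ge\gamma(d)$ and, for some $k$, one of the following holds.
\begin{itemize}
\item \emph{Non-singular case:} $\varphi_*$ is active below $k$, passive above $k$, and uses both actions at $k$. Then $\gamma(k)=0$.
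\item \emph{Singular case:} $\varphi_*$ is active on $\{1,\dots,k\}$ and passive elsewhere, with $1\le k<d$. Then $\gamma(k)\ge0\ge\gamma(k+1)$.
\end{itemize}
LIP spends the budget on the states in the order $1,\dots,d$, choosing uniformly among arms in the same state. If the indices are distinct, this is exactly the policy of \cite{ABS}. For ties, see Remark~\ref{rem:ties}.

If the empirical law of the states is $\mu\in\PX$ and a fraction $\beta$ of the arms is activated, the state-action fractions under LIP are
\[
y_{i1}(\mu,\beta)=\min\Big\{\mu(i),\Big(\beta-\sum_{j<i}\mu(j)\Big)^+\Big\},\qquad y_{i0}(\mu,\beta)=\mu(i)-y_{i1}(\mu,\beta).
\]
The mean field map and the loss are
\[
\Psi(\mu)=\sum_{i,u}y_{iu}(\mu,\alpha)\,p(\cdot|i,u),\qquad \ell(\mu,\beta)=\sum_{i,u}y_{iu}(\mu,\beta)\,\chi(i,u).
\]
The vector $y^*=y(\nu^*,\alpha)$ is the occupation measure of $\varphi_*$. Hence $\Psi(\nu^*)=\nu^*$ and $\ell(\nu^*,\alpha)=0$.

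The empirical law $\mu_t$ of the arms under LIP is a finite Markov chain. By \eqref{eq:loss},
\begin{equation}\label{eq:stat}
\Delta_N=E[\ell(\mu_0,\alpha_N)]
\end{equation}
for a stationary version of this chain, which may depend on the initial configuration. Our estimates hold for all stationary versions.

Vectors are rows, $\|\cdot\|$ is the $\ell^1$ norm, $\|Y\|_{L^q}=(E\|Y\|^q)^{1/q}$, and $\ZZ=\{z\in\mathbb R^d:\sum_iz_i=0\}$. Positive constants $C,c$ may change from line to line. They never depend on $N$, the horizon or the initial configuration.

\section{Asymptotic Optimality}\label{sec:general}

\subsection{Outline}

We keep $N$ finite throughout. The arguments rest on three observations.
\begin{enumerate}
\item The chain $\mu_t$ follows the iterates of $\Psi$ for a time of order $\log N$. This gives the general bound.
\item Near $\nu^*$, the map $\Psi$ is positively homogeneous, even when it is not differentiable. Asymptotic stability therefore forces a geometric contraction towards $\nu^*$, and fluctuations of order $1/\sqrt N$.
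\item Without stability, a fluctuation of order $1/\sqrt N$ can grow to order one in $O(\log N)$ steps, although every deterministic trajectory eventually returns to $\nu^*$.
\end{enumerate}

The \emph{basin} is the set of $\mu\in\PX$ with $\Psi^t(\mu)\to\nu^*$. We call $\nu^*$ \emph{stable} if it is Lyapunov stable and the basin contains a neighbourhood of it. The first hypothesis below is that of \cite{ABS}.

\medskip
\noindent\dg\ \textbf{Global Attractor Hypothesis:} The basin is all of $\PX$.

\medskip
\noindent\ddg\ \textbf{Stable Attractor Hypothesis:} The point $\nu^*$ is stable. In addition, either \dg\ holds, or all transition probabilities are positive and the basin is dense.

\medskip
The uniform attractor hypothesis of \cite{GGY1,GGY2} implies \ddg.

\subsection{Some Background Material}

The first lemma is a standard mean field estimate; compare \cite{GGY1}.

\begin{lemma}\label{lem:track}
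(a) We have $\|y(\mu,\beta)-y(\mu',\beta')\|\le2\|\mu-\mu'\|+2|\beta-\beta'|$. In particular, $\Psi$ is $2$-Lipschitz and $\ell$ is Lipschitz.

(b) There are $C,c$ depending only on $d$ such that, for every initial configuration and all $t\ge0$, $q\ge2$, $s>0$,
\[
\|\mu_t-\Psi^t(\mu_0)\|_{L^q}\le C2^t\sqrt{q/N},\qquad P\big(\|\mu_t-\Psi^t(\mu_0)\|>s\big)\le2e^{-c4^{-t}Ns^2}.
\]
\end{lemma}

\begin{proof}
On the region where the budget runs out in state $j$, the entries of $y$ that need not vanish are $\mu(i)$ for $i\ne j$, together with $\beta-\sum_{i<j}\mu(i)$ and $1-\beta-\sum_{i>j}\mu(i)$. This gives (a) on each of these convex regions, and continuity gives it everywhere.

Let $\xi=\mu_{t+1}-\sum_{i,u}y_{iu}(\mu_t,\alpha_N)p(\cdot|i,u)$. Since $\|\xi\|=2\max_{A\subset\X}\xi(A)$, Hoeffding's inequality bounds the conditional probability of $\{\|\xi\|>s\}$ by $2^de^{-Ns^2/2}$. By (a), the error $e_{t+1}=\mu_{t+1}-\Psi(\mu_t)$ is within $2/N$ of $\xi$. So $\|e_{t+1}\|_{L^q}\le C\sqrt{q/N}$. Finally, $\|\mu_t-\Psi^t(\mu_0)\|\le\sum_{j=1}^t2^{t-j}\|e_j\|$. This gives the moment bound, and the tail bound follows by (A1) of the Appendix.
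\end{proof}

On the region where the budget runs out in state $j$, the map $\Psi$ is affine. Its linear part $K_j:\ZZ\to\ZZ$ is
\begin{equation}\label{eq:K}
zK_j=\sum_{i<j}z_i\big(p(\cdot|i,1)-p(\cdot|j,1)\big)+\sum_{i>j}z_i\big(p(\cdot|i,0)-p(\cdot|j,0)\big).
\end{equation}
Let $\epsilon_0$ be the smallest positive entry of $y^*$. The partial sums of any $z\in\ZZ$ are at most $\|z\|/2$ in absolute value. Therefore
\begin{equation}\label{eq:local}
\Psi(\nu^*+z)=\nu^*+H(z),\qquad\ell(\nu^*+z,\alpha)=f(z)\qquad(z\in\ZZ,\ \|z\|\le\epsilon_0),
\end{equation}
with $H$ and $f$ as follows. In the non-singular case, $H(z)=zK_k$ and $f=0$. In the singular case, with $S(z)=z_1+\dots+z_k$,
\begin{equation}\label{eq:H}
H(z)=\begin{cases}zK_k,&S(z)\ge0,\\ zK_{k+1},&S(z)\le0,\end{cases}\qquad f(z)=\gamma(k)S(z)^+-\gamma(k+1)S(z)^-.
\end{equation}
These formulas define positively homogeneous Lipschitz maps on all of $\ZZ$. By scaling, $H$ is $2$-Lipschitz.

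\subsection{Proof of Asymptotic Optimality with a Rate}

Let $\Delta_{N,n}$ be the maximum, over initial configurations, of $B_N$ minus the average reward per arm of LIP over $n$ steps. Define
\[
\omega(T)=\max_{\mu\in\PX}\frac1T\sum_{t<T}\ell(\Psi^t(\mu),\alpha).
\]

\begin{theorem}\label{thm:general}
For all $N$ and all $n,T\ge1$,
\begin{equation}\label{eq:general}
\Delta_{N,n}\le\omega(T)+C\Big(\frac Tn+\frac{2^T}{\sqrt N}\Big),\qquad\text{and hence}\quad\Delta_N\le\omega\big(\lceil\tfrac14\log_2N\rceil\big)+CN^{-1/4}.
\end{equation}
The following statements are equivalent, and \dg\ implies them.
\begin{enumerate}
\item[(i)] $\Delta_{N,n}\to0$ as $\min(N,n)\to\infty$.
\item[(ii)] $\omega(T)\to0$ as $T\to\infty$.
\item[(iii)] $\int\ell(\mu,\alpha)\,\Pi(d\mu)=0$ for every $\Psi$-invariant probability measure $\Pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Split the first $n$ steps into blocks of length $T$ and a remainder. By Lemma~\ref{lem:track}, the conditional mean of the average of $\ell(\mu_t,\alpha_N)$ over a block is at most $\omega(T)+C2^T/\sqrt N$. The remainder contributes at most $CT/n$. Now \eqref{eq:loss} gives \eqref{eq:general}. Since also $\Delta_{N,n}\ge-C/n$, (ii) implies (i).

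Start the arms within distance $d/N$ of a maximizer in $\omega(n)$. Lemma~\ref{lem:track} then gives $\Delta_{N,n}\ge\omega(n)-C(1/n+2^n/\sqrt N)$. Taking $N=16^n$ shows that (i) implies (ii).

For invariant $\Pi$, the integral in (iii) lies in $[0,\omega(T)]$ for every $T$. So (ii) implies (iii). Conversely, take the empirical measure of the first $T$ iterates of a maximizer in $\omega(T)$. Every weak limit point of these measures is invariant, and for one of them the integral equals $\limsup_T\omega(T)$. So (iii) implies (ii).

Under \dg, invariance and dominated convergence give
\[
\int\ell(\mu,\alpha)\,\Pi(d\mu)=\int\ell(\Psi^t(\mu),\alpha)\,\Pi(d\mu)\to\ell(\nu^*,\alpha)=0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:ties}
The use of invariant measures is standard in mean field theory \cite{BLB}. In \cite{ABS}, at most one state has index zero, and ties between different states are broken uniformly at random. Theorem~\ref{thm:general} covers that rule too. Indeed, the mean fractions $y$ are then proportional within the class of tied states where the budget runs out, and they still satisfy Lemma~\ref{lem:track}(a). The additional error from sampling without replacement obeys Hoeffding's inequality, so Lemma~\ref{lem:track}(b) also holds.
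\end{remark}

\begin{remark}\label{rem:WIP}
Sections~\ref{sec:general} and~\ref{sec:stable} use the numbering of the states only through the threshold form of $\varphi_*$. They therefore apply to every priority order in which some solution of ($P_1$) has that form. This includes WIP for indexable arms with distinct indices, which is the setting of \cite{GGY1}.
\end{remark}

\section{Rates at a Stable Fixed Point}\label{sec:stable}

\subsection{Concentration and Independence}

We begin with the classical fact that asymptotic stability of a homogeneous map is geometric; compare \cite{Hahn}.

\begin{lemma}\label{lem:contract}
If $\nu^*$ is stable, then $\Psi^t\to\nu^*$ uniformly on compact subsets of the basin. Moreover, there are $T\ge1$ and $\delta>0$ such that, with $D=\{\mu:\|\mu-\nu^*\|\le\delta\}$,
\begin{equation}\label{eq:contract}
\|H^T(z)\|\le\tfrac12\|z\|\quad(z\in\ZZ),\qquad\|\Psi^T(\mu)-\nu^*\|\le\tfrac12\|\mu-\nu^*\|\quad(\mu\in D).
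\end{equation}
\end{lemma}

\begin{proof}
Given $s>0$, choose an open ball $O$ around $\nu^*$ whose trajectories stay within $s$ of $\nu^*$. The open sets $\Psi^{-t}(O)$ cover the basin, so finitely many of them cover any compact subset. This proves the first claim.

Choose $\delta\le\epsilon_0$ so that trajectories from $D$ converge to $\nu^*$ and stay within $\epsilon_0$ of it. By \eqref{eq:local}, $\Psi^t(\nu^*+z)=\nu^*+H^t(z)$ for $\|z\|\le\delta$ and all $t$. The first claim gives $T$ with $\|H^T(z)\|\le\delta/2$ whenever $\|z\|=\delta$. Homogeneity gives \eqref{eq:contract}.
\end{proof}

The next lemma compares the probabilities of leaving and entering $D$, in the manner of \cite{FW,Ellison}. A set is \emph{$\theta$-dense} if every point of $\PX$ is within distance $\theta$ of it.

\begin{lemma}\label{lem:outside}
Let $\nu^*$ be stable, and let $T,\delta$ satisfy \eqref{eq:contract}. Suppose either that \dg\ holds, or that all transition probabilities are at least $p_0>0$ and the basin is $\theta$-dense. Here $\theta>0$ is a constant depending only on $d,T,\delta,p_0$. Then in stationarity $P(\mu_0\notin D)\le Ce^{-cN}$.
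\end{lemma}

\begin{proof}
By \eqref{eq:contract} and Lemma~\ref{lem:track}(b), there is $c_0=c_0(d,T,\delta)>0$ such that $P(\mu_T\notin D\mid\mu_0)\le2e^{-c_0N}$ when $\mu_0\in D$. By stationarity, for every $j\ge1$,
\[
P(\mu_0\notin D,\ \mu_{jT}\in D)=P(\mu_0\in D,\ \mu_{jT}\notin D)\le2je^{-c_0N}.
\]
So it suffices to find $j$ such that, for all large $N$ and every initial configuration,
\begin{equation}\label{eq:enter}
P(\mu_{jT}\in D)\ge ce^{-c_0N/2}.
\end{equation}
Under \dg, some $\Psi^{jT}$ maps all of $\PX$ to within $\delta/2$ of $\nu^*$. The left side of \eqref{eq:enter} then tends to one uniformly.

In the other case, choose $\beta\in(0,1)$ with $p_0^\beta\ge e^{-c_0/2}$, and put $\theta=\beta p_0/2$. By compactness, the basin contains a finite $2\theta$-dense set $\mathcal K$. Choose $j$ so that $\Psi^{jT-1}(\mathcal K)$ lies within $\delta/2$ of $\nu^*$.

Given the initial states and actions, pick $\nu\in\mathcal K$ with $\|\nu-\Psi(\mu_0)\|\le2\theta$. Let $\bar p$ be the average of the transition laws of the first $L=\lceil\beta N\rceil$ arms. The entries of $\bar p$ are at least $p_0$, so
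\[
\bar p\,'=\bar p+\frac NL\big(\nu-\Psi(\mu_0)\big)
\]
is a probability vector. Prescribe next states for these $L$ arms whose counts differ from $L\bar p\,'$ by at most one in each coordinate. The arms make these moves with probability at least $p_0^L\ge p_0e^{-c_0N/2}$.

Conditionally on these moves, $\mu_1$ has mean $\nu+O(1/N)$ and variance $O(1/N)$. By Lemma~\ref{lem:track}, the conditional probability of $\{\mu_{jT}\in D\}$ tends to one uniformly. This proves \eqref{eq:enter}.
\end{proof}

\begin{theorem}\label{thm:stable}
Under \ddg, in stationarity,
\begin{equation}\label{eq:moment}
\|\mu_0-\nu^*\|_{L^q}\le C\sqrt{q/N}\qquad\text{for all }q\ge2.
\end{equation}
Consequently $\Delta_N\le C/\sqrt N$. In the non-singular case, $\Delta_N\le Ce^{-cN}$. The same conclusions hold under the weaker assumptions of Lemma~\ref{lem:outside}.
\end{theorem}

\begin{proof}
By \eqref{eq:contract},
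\[
\|\mu_T-\nu^*\|\le\tfrac12\|\mu_0-\nu^*\|+2I\{\mu_0\notin D\}+\|\mu_T-\Psi^T(\mu_0)\|.
\]
By Lemma~\ref{lem:outside}, the indicator has $L^q$ norm at most $Ce^{-cN/q}\le C\sqrt{q/N}$. Lemma~\ref{lem:track}(b) gives the same bound for the last term. Since $\mu_T$ and $\mu_0$ have the same law, taking $L^q$ norms proves \eqref{eq:moment}.

We have $\ell(\mu,\alpha_N)\le C(\|\mu-\nu^*\|+1/N)$, so \eqref{eq:stat} gives $\Delta_N\le C/\sqrt N$.

In the non-singular case, let $\|\mu-\nu^*\|\le\epsilon_0$ and $N>2/\epsilon_0$. The budget $\alpha_N$ then runs out in state $k$, so $\ell(\mu,\alpha_N)=0$. By \eqref{eq:moment} and (A1), the event $\|\mu_0-\nu^*\|>\epsilon_0$ has probability at most $2e^{-cN}$.
\end{proof}

The independence theorem of \cite{ABS} concerns a fixed number of arms. Under \ddg\ it extends to any $o(N)$ arms.

\begin{corollary}
Under \ddg, for every exchangeable stationary law of the arms and every $J\le N$,
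\[
d_{\mathrm{TV}}\big(\mathrm{Law}(X^1_0,\dots,X^J_0),(\nu^*)^{\otimes J}\big)\le C\sqrt{J/N}.
\]
\end{corollary}

\begin{proof}
Given $\mu_0$, the $J$ states are a sample without replacement. By (A2), their conditional law is within $dJ/N$ of $\mu_0^{\otimes J}$. Pinsker's inequality and the bound of relative entropy by the chi-square divergence give
\[
d_{\mathrm{TV}}\big(\mu_0^{\otimes J},(\nu^*)^{\otimes J}\big)^2\le\frac J2\sum_i\frac{(\mu_0(i)-\nu^*(i))^2}{\nu^*(i)}.
\]
Take expectations and use \eqref{eq:moment}.
\end{proof}

\subsection{The Singular Case}

Refined mean field expansions such as \cite{GLM} need a smooth drift, whereas here $\Psi$ may have a corner at $\nu^*$. We compare the fluctuations with a nonlinear Gaussian recursion instead. The comparison uses a Poisson equation, as in Stein's method for steady states \cite{BD}.

Let $\Sigma_{iu}=\mathrm{diag}(p(\cdot|i,u))-p(\cdot|i,u)^\top p(\cdot|i,u)$. Put $\Sigma(y)=\sum_{i,u}y_{iu}\Sigma_{iu}$ and $\Sigma=\Sigma(y^*)$. We call the noise \emph{non-degenerate} if $\Sigma$ is positive definite on $\ZZ$. This holds, for example, if one row $p(\cdot|i,u)$ used by $\varphi_*$ is strictly positive. Write $Z_t=\sqrt N(\mu_t-\nu^*)$.

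\begin{lemma}\label{lem:gauss}
Suppose the noise is non-degenerate. For every initial configuration, $Z_1$ can be coupled with $G\sim\mathcal N(0,\Sigma)$ so that
\[
\|Z_1-H(Z_0)-G\|_{L^2}\le C(1+\|Z_0\|^2)/\sqrt N .
\]
No attractor hypothesis is needed.
\end{lemma}

\begin{proof}
By \eqref{eq:local} and Lemma~\ref{lem:track}(a),
\begin{equation}\label{eq:drift}
\|E[Z_1]-H(Z_0)\|\le\frac2{\sqrt N}+4\|Z_0\|\,I\{\|Z_0\|>\epsilon_0\sqrt N\}\le\frac{C(1+\|Z_0\|^2)}{\sqrt N}.
\end{equation}
Put $y=y(\mu_0,\alpha_N)$. The vector $\sqrt N(Z_1-E[Z_1])$ is a sum over $2d$ independent groups of arms. Group $(i,u)$ contributes $Ny_{iu}$ i.i.d.\ bounded centred vectors with covariance $\Sigma_{iu}$. Apply (A3) to each group. It shows that the law of $Z_1-E[Z_1]$ is within $C/\sqrt N$ of $\mathcal N(0,\Sigma(y))$ in the Wasserstein distance $\mathcal W_2$.

Regard the covariances as operators on $\ZZ$. The $\mathcal W_2$ distance from $\mathcal N(0,\Sigma(y))$ to $\mathcal N(0,\Sigma)$ is at most the Frobenius norm of $A=\Sigma(y)^{1/2}-\Sigma^{1/2}$. We have
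\[
\Sigma(y)^{1/2}A+A\Sigma^{1/2}=\Sigma(y)-\Sigma.
\]
Taking the Frobenius inner product with $A$ gives $\lambda_{\min}(\Sigma)^{1/2}\|A\|_F\le\|\Sigma(y)-\Sigma\|_F$. By Lemma~\ref{lem:track}(a), the right side is at most $C(1+\|Z_0\|)/\sqrt N$. The triangle inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:second}
Assume \ddg, and suppose that $\nu^*$ is singular and the noise is non-degenerate. Then the Markov chain
\[
Y_{t+1}=H(Y_t)+G_{t+1},\qquad G_t\ \text{i.i.d.}\ \mathcal N(0,\Sigma),
\]
on $\ZZ$ has a unique invariant law $\pi$, and
\[
R_N=\Rrel-\frac\kappa{\sqrt N}+O\Big(\frac1N\Big),\qquad\kappa=\int\big(\gamma(k)S(z)^+-\gamma(k+1)S(z)^-\big)\,\pi(dz).
\]
The constant $\kappa$ is finite. It is positive unless $\gamma(k)=\gamma(k+1)=0$.
\end{theorem}

\begin{proof}
Let $\mathsf P$ be the kernel of $\{Y_t\}$. With $T$ as in \eqref{eq:contract}, put $W(z)=\sum_{t<T}\|H^t(z)\|$. This function is $2^T$-Lipschitz and satisfies $\|z\|\le W(z)\le2^T\|z\|$. Also $W(H(z))\le W(z)-\|z\|/2$. Hence
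\[
\mathsf PW\le(1-2^{-T-1})W+C.
\]
The Gaussian density gives a minorization of $\mathsf P$ on every bounded set. By (A4), $\pi$ exists and is unique, and $|\mathsf P^tf(z)-\kappa|\le Ce^{-ct}(1+\|z\|)$. Therefore $h=\sum_{t\ge0}(\mathsf P^tf-\kappa)$ satisfies
\begin{equation}\label{eq:poisson}
h-\mathsf Ph=f-\kappa,\qquad|h(z)|\le C(1+\|z\|).
\end{equation}

Let $\bar h(x)=E[h(x+G)]$. Differentiating the Gaussian density on $\ZZ$ gives $\nabla\bar h(x)=E[h(x+G)\,G\Sigma^{-1}]$, whose norm is at most $C(1+\|x\|)$. Since $h=f-\kappa+\bar h\circ H$, it follows that
\begin{equation}\label{eq:hlip}
|h(z)-h(z')|\le C(1+\|z\|+\|z'\|)\|z-z'\|.
\end{equation}

Now take the $N$-armed system in stationarity, and apply Lemma~\ref{lem:gauss} conditionally on $\mu_0$. The resulting $G$ is independent of $Z_0$. Since $Z_0$ and $Z_1$ have the same law, \eqref{eq:poisson} gives
\[
E[f(Z_0)]-\kappa=E\big[h(Z_1)-h(H(Z_0)+G)\big].
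\]
By \eqref{eq:moment}, the fourth moments of $Z_0$ and $Z_1$ are bounded uniformly in $N$. So \eqref{eq:hlip}, Lemma~\ref{lem:gauss} and the Cauchy--Schwarz inequality bound the right side in absolute value by $C/\sqrt N$.

The argument for \eqref{eq:drift} also gives $|\sqrt N\ell(\mu_0,\alpha_N)-f(Z_0)|\le C(1+\|Z_0\|^2)/\sqrt N$. Thus $\sqrt N\Delta_N=\kappa+O(1/\sqrt N)$ by \eqref{eq:stat}. The expansion follows because $B_N=\Rrel+O(1/N)$. Finally, $\pi$ has a positive density and $f$ is continuous and nonnegative. So $\kappa=0$ only if $f\equiv0$.
\end{proof}

\begin{remark}
The theorem determines the reward of LIP and shows that the bound $\Delta_N=O(1/\sqrt N)$ has the exact order. It does not say that a better policy gains $\kappa/\sqrt N$, since $\Ropt$ may itself lie below $\Rrel$ by an amount of this order.
\end{remark}

\subsection{Generic Arms}

Call the kernel \emph{regular} if the maps $K_1,\dots,K_d$ of \eqref{eq:K} are invertible on $\ZZ$ for every numbering of the states. Each determinant is a polynomial in $p$, and it equals one when both transition matrices are the identity. So the regular kernels form an open set of full measure.

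For a given kernel, the singular case requires $\alpha$ to be the activation frequency of a deterministic policy. It therefore occurs for only finitely many $\alpha$. Outside these exceptions, the uniformity assumption of \cite{GGY1,GGY2} can be dropped.

\begin{theorem}\label{thm:generic}
Let the kernel be regular and $\nu^*$ non-singular. Suppose either that \dg\ holds, or that all transition probabilities are positive and $\Psi^t(\mu)\to\nu^*$ for Lebesgue almost every $\mu$. Then \ddg\ holds, and $\Delta_N\le Ce^{-cN}$.
\end{theorem}

\begin{proof}
Consider the subspace $\ZZ_s=\{z\in\ZZ:zK_k^t\to0\}$. A trajectory that converges to $\nu^*$ eventually stays within $\epsilon_0$ of it. By \eqref{eq:local}, it then lies in $\nu^*+\ZZ_s$. So the basin is contained in $\bigcup_t\Psi^{-t}(\nu^*+\ZZ_s)$.

The map $\Psi$ consists of finitely many invertible affine pieces, so preimages of null sets are null. Since the basin has full measure, $\ZZ_s=\ZZ$. Hence $K_k$ has spectral radius less than one, and $\nu^*$ is stable. A set of full measure is dense, so \ddg\ holds and Theorem~\ref{thm:stable} applies.
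\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that stability cannot be dropped from Theorem~\ref{thm:stable} and that the bound \eqref{eq:general} is attained. The second shows that \dg\ is not necessary for long-run asymptotic optimality.

\subsection{A Global Attractor with a Logarithmic Gap}

Take $d=4$, with passive and active transition matrices
\begin{equation}\label{eq:example}
P_0=\frac1{40}\begin{bmatrix}37&1&1&1\\31&1&1&7\\13&1&25&1\\1&1&1&37\end{bmatrix},\qquad
P_1=\frac1{40}\begin{bmatrix}37&1&1&1\\1&1&37&1\\13&1&25&1\\1&1&1&37\end{bmatrix},
\end{equation}
and rewards $r(\cdot,0)=0$, $r(\cdot,1)=(6,5,1,0)$. Let $\varphi_*$ activate state $1$ only, let $\nu^*$ be its stationary law, and set $\alpha=\nu^*(1)$. For these data, $\nu^*=(50,2,5,23)/80$ and $\alpha=5/8$. For nearby data we define $\varphi_*,\nu^*,\alpha$ in the same way.

\begin{theorem}\label{thm:log}
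There is $\epsilon>0$ such that the following hold for all $(p,r)$ whose entries are within $\epsilon$ of those above.
\begin{enumerate}
\item[(a)] The arms are Whittle indexable and $\varphi_*$ solves ($P_1$). The Whittle index, and the Lagrangian index for every multiplier, rank the states strictly in the order $1,2,3,4$.
\item[(b)] Hypothesis \dg\ holds and $\omega(T)\le C/T$, but $\nu^*$ is not Lyapunov stable.
\item[(c)] For all large $N$,
\[
\frac c{\log N}\le\Ropt-R_N\le\Delta_N\le\frac C{\log N}.
\]
\end{enumerate}
\end{theorem}

The fixed point lies on the boundary between an expanding and a contracting piece of $\Psi$. A trajectory that leaves the expanding piece never returns to it, but the noise keeps starting new excursions. Attracting yet unstable equilibria are classical \cite{Hahn}, and similar corners occur in piecewise linear Li\'enard systems \cite{Desroches}.

For $v=\mu-\nu^*$, use the coordinates
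\[
a=v_3,\qquad b=v_1+v_3,\qquad m=v_2,\qquad z=(a,b),\qquad w=a-b=\alpha-\mu(1).
\]
In this subsection $|z|=\max(|a|,|b|)$ and $|v|=\max(|z|,|m|)$, so that $|v|\le1$. Define
\[
F(z)=(0.6a+0.9\sigma,\ 0.9b+0.15\sigma),\qquad\sigma=\min(w^+,1/40).
\]
Fix $\eta=10^{-4}$, and let $\Psi$ be the map for the order $1,2,3,4$. We claim that for small $\epsilon$ the coordinates of $v'=\Psi(\mu)-\nu^*$ satisfy
\begin{equation}\label{eq:step}
|m'|\le\tfrac12\eta^2|v|,\qquad|z'-F(z)|\le|m|+\tfrac12\eta^2|v|.
\end{equation}
Indeed, $v'=\sum_{i,u}(y_{iu}-y^*_{iu})p(\cdot|i,u)$ with $y=y(\mu,\alpha)$. Replacing $p$ by \eqref{eq:example} changes this sum by $O(\epsilon|v|)$. After that replacement, its coordinates $(a,b,m)$ are
\[
(0.6a+0.9y_{21},\ \ 0.9b+0.75m+0.15y_{21},\ \ 0),\qquad y_{21}=\min(w^+,\nu^*(2)+m).
\]
We have $|\nu^*(2)-1/40|\le\epsilon$, and $w^+$ is truncated at either of these two levels only when $w>1/80$. Hence $|y_{21}-\sigma|\le|m|+80\epsilon|w|$, which proves \eqref{eq:step}.

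Call a sequence $v_0,v_1,\dots$ in $\PX-\nu^*$ a \emph{pseudo-orbit} if
\[
|m_{t+1}|\le\eta^2|v_t|,\qquad|z_{t+1}-F(z_t)|\le|m_t|+\eta^2|v_t|.
\]
Call $v$ \emph{flat} if $|m|\le\eta|z|$. Put $\zeta_1=a-2b$ and $\zeta_2=3b-a$, and let $\mathcal C$ be the set of nonzero flat $v$ with $|\zeta_2|\le\zeta_1$. This cone has nonempty interior in $\ZZ$.

\begin{lemma}\label{lem:pseudo}
There is an absolute constant $C$ such that every pseudo-orbit $v_0,\dots,v_n$ has the following properties.
\begin{enumerate}
\item[(i)] $\sum_t|v_t|\le C$.
\item[(ii)] Let $0<\rho\le1/2$. If $|v_t|\ge\rho$ and $w_t\le1/40$ for all $t\le n$, then $n\le C\log(1/\rho)$ and $\sum_t|v_t|^{-2}\le C\rho^{-2}$.
\item[(iii)] If $v_0\in\mathcal C$ and $w_t\le1/40$ for all $t<n$, then $|v_n|\ge1.04^n|v_0|/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
A prime denotes the next term of the sequence. Write $\sigma=\vartheta w$ with $\vartheta\in[0,1]$. Then $F(z)$ is the image of the column vector $(a,b)^\top$ under
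\[
\begin{bmatrix}0.6+0.9\vartheta&-0.9\vartheta\\0.15\vartheta&0.9-0.15\vartheta\end{bmatrix}.
\]
The determinant is $0.54+0.72\vartheta$, and the absolute row sums of the inverse are at most $5/3$. Thus $|F(z)|\ge0.6|z|$. If $v$ is flat, then $|v|=|z|$ and
\begin{equation}\label{eq:flat}
|z'-F(z)|\le2\eta|z|.
\end{equation}
In that case $|z'|\ge|z|/2$ and $|m'|\le2\eta^2|z'|$, so $v'$ is flat.

\smallskip
\emph{Four blocks.} Divide the points into four types:
\[
\begin{array}{ll}
\text{I: not flat;}&\text{II: flat, with }w\le0\text{ and }|a|>b;\\
\text{III: flat, with }w>0;\qquad&\text{IV: flat, with }|a|\le b.
\end{array}
\]
We show that the type never decreases. Type I cannot follow a flat point. For type IV we have $\sigma=0$ and $|z|=b$, so $b'-|a'|\ge(0.3-4\eta)b\ge0$. Hence type IV persists.

Now let $v$ have type III, and suppose $w'\le0$. By \eqref{eq:flat} and $|z|\le|a|+w$,
\[
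0\ge w'\ge0.9w-0.3a+0.75\sigma-4\eta(|a|+w).
\]
Thus $0.3a+4\eta|a|\ge(0.9-4\eta)w>0$, which forces $a\ge w>0$. Then $|z|=a$ and $a'\ge(0.6-2\eta)a>0$. Together with $w'\le0$, this gives $0<a'\le b'$, so $v'$ has type IV. The pseudo-orbit therefore consists of at most four consecutive blocks, one of each type.

\smallskip
\emph{Proof of (i).} If $v'$ has type I, then $|v'|\le|m'|/\eta\le\eta|v|$. If $v$ has type II or IV, then $|v'|\le(0.9+2\eta)|v|$. So these three blocks decay geometrically.

For type III, let $\Phi(z)=|z|+10a-40b$. We have $|F(z)|\le0.9|z|+0.9w$. Also, $F$ changes $10a-40b$ by $-4w+3\sigma\le-w$. With \eqref{eq:flat} this gives
\[
\Phi(z')-\Phi(z)\le(-0.1+102\eta)|z|\le-0.08|v|.
\]
Since $|\Phi|\le51$, the sum of $|v_t|$ over this block is bounded too.

\smallskip
\emph{Proof of (ii).} For $0<w\le1/40$ the map $F$ is linear. It multiplies $\zeta_1$ by $1.2$ and $\zeta_2$ by $1.05$. Put $|z|_*=\max(|\zeta_1|,|\zeta_2|)$. Since $a=3\zeta_1+2\zeta_2$ and $b=\zeta_1+\zeta_2$, we have $|z|_*/4\le|z|\le5|z|_*$. So the error in \eqref{eq:flat} is at most $0.004|z|_*$ in this norm, and $|z'|_*\ge1.04|z|_*$.

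Under the assumptions of (ii), each of the four blocks is thus geometrically monotone in a norm equivalent to $|\cdot|$. Both bounds follow from $\rho\le|v_t|\le1$.

\smallskip
\emph{Proof of (iii).} On $\mathcal C$ we have $w=2\zeta_1+\zeta_2\ge\zeta_1>0$. If also $w\le1/40$, then $\zeta_1'\ge1.196\zeta_1$ and $|\zeta_2'|\le1.054\zeta_1$. So $v'\in\mathcal C$. Induction and the comparison of the two norms give (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
(a) For the data \eqref{eq:example}, the action does not affect the transitions from states $1,3,4$. Solving the three corresponding equations for $V_\lambda$ gives
\begin{gather*}
\gamma_\lambda(1)=6-\lambda,\qquad\gamma_\lambda(3)=1-\lambda,\qquad\gamma_\lambda(4)=-\lambda,\\
\gamma_\lambda(2)=5-\lambda-\tfrac34\max(6,\lambda)+\tfrac94\max(1,\lambda)-\tfrac32\max(0,\lambda).
\end{gather*}
All slopes are at most $-1/4$, and the zeros for states $1,2,3,4$ are $6,2,1,0$. On $[2,6]$ we have $\gamma_\lambda=(6-\lambda,(2-\lambda)/4,1-\lambda,-\lambda)$, which is strictly decreasing in the state.

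These properties persist under perturbation. For positive kernels, $\gamma_\lambda$ is jointly continuous in $(\lambda,p,r)$. So for nearby data and $\lambda\in[-1,7]$, the greedy deterministic policies are still among the five threshold policies. While a given policy is greedy, $\gamma_\lambda$ is affine in $\lambda$, with slopes that depend continuously on $p$. These slopes therefore remain negative. Outside $[-1,7]$, the all-active or the all-passive policy remains greedy, and the slopes are $-1$.

Hence the arms are indexable, with Whittle indices $\lambda_1>\dots>\lambda_4$ close to $6,2,1,0$. The policy $\varphi_*$ has activation frequency $\alpha$ and is greedy exactly for $\lambda\in[\lambda_2,\lambda_1]$. So it solves ($P_1$), and this interval is the set of multipliers. By continuity, the order of the Lagrangian indices is strict on it.

\smallskip
(b) By \eqref{eq:step}, trajectories of $\Psi$ are pseudo-orbits. Lemma~\ref{lem:pseudo}(i) gives $\sum_t\|\Psi^t(\mu)-\nu^*\|\le C$ for all $\mu$. This proves \dg\ and $\omega(T)\le C/T$. By Lemma~\ref{lem:pseudo}(iii), every trajectory that starts in $\nu^*+\mathcal C$ reaches $\{w>1/40\}$. So $\nu^*$ is not Lyapunov stable.

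\smallskip
(c) The upper bound follows from (b) and Theorem~\ref{thm:general}. We prove the lower bound in four steps, writing $v_t=\mu_t-\nu^*$.

\emph{Step 1: above the noise level, the chain is a pseudo-orbit.} Call step $t$ \emph{bad} if $|\mu_{t+1}-\Psi(\mu_t)|>\frac12\eta^2|v_t|$. By Lemma~\ref{lem:track}(b), this has conditional probability at most $C/(N|v_t|^2)$. Let $\tau'$ be the first bad step. By \eqref{eq:step}, the sequence up to time $\tau'$ is a pseudo-orbit.

Put $\rho=A/\sqrt N$, and let $\tau$ be the first time at which $|v_t|<\rho$ or $w_t>1/40$. For $N\ge4A^2$ and every initial configuration, Lemma~\ref{lem:pseudo}(ii) gives
\[
P(\tau'<\tau)\le\frac CN\,E\Big[\sum_{t<\tau,\ t\le\tau'}|v_t|^{-2}\Big]\le\frac C{A^2}.
\]
Fix $A$ so that this is at most $1/2$. On the event $\{\tau'\ge\tau\}$, the sequence $v_0,\dots,v_\tau$ is a pseudo-orbit and $\tau\le C\log N$. If in addition $v_0\in\mathcal C$ and $|v_0|\ge20\rho$, then Lemma~\ref{lem:pseudo}(iii) excludes $|v_\tau|<\rho$. In that case $w_\tau>1/40$.

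\emph{Step 2: the noise starts an excursion.} Suppose $|v_0|<\rho$. Then $Z_0$ and $H(Z_0)$ lie in bounded sets that do not depend on $N$. The set $\{v\in\mathcal C:|v|\ge20A\}$ contains a fixed open ball of $\ZZ$. The noise is non-degenerate, so $G$ has a positive continuous density on $\ZZ$. By Lemma~\ref{lem:gauss}, for large $N$ the vector $Z_1$ falls in this ball with probability at least some $c_1>0$. Then $v_1\in\mathcal C$ and $|v_1|\ge20\rho$.

\emph{Step 3: the loss of LIP.} Apply Step 1. If it ends with $|v_\tau|<\rho$, apply Step 2 and then Step 1 again. By the strong Markov property, from any configuration the chain visits $\{w>1/40\}$ within $C\log N$ steps with probability at least $c_1/4$. In stationarity, a union bound gives
\[
P(w_0>1/40)\ge c/\log N.
\]
On this event, a fraction at least $1/40-1/N$ of the arms is active outside state $1$. For the multiplier $\lambda_*=4$, the states $2,3,4$ have strictly negative indices. So \eqref{eq:stat} gives $\Delta_N\ge c/\log N$. By (a), any other multiplier gives the same policy, and it changes $B_N$ by only $O(1/N)$.

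\emph{Step 4: a better policy.} We use the virtual arm construction of \cite{Hong1}. Simulate $N$ independent stationary arms under $\varphi_*$. Give each real arm the action of its virtual partner, changing as few actions as needed to meet the budget. The expected fraction of changed actions is at most $C/\sqrt N$.

Couple the two transitions in each pair maximally, independently across pairs. The controller can do this by sampling the virtual transition after observing the real one. A pair with equal states and actions stays together. Any other pair meets with probability at least $p_0=\min p>0$. So the expected fraction $x_t$ of pairs in different states satisfies
\[
x_{t+1}\le(1-p_0)(x_t+C/\sqrt N).
\]
Thus $\limsup_tx_t\le C/\sqrt N$, and $\Ropt\ge\Rrel-C/\sqrt N$. It follows that $\Ropt-R_N\ge\Delta_N-C/\sqrt N\ge c/\log N$ for large $N$.
\end{proof}

\subsection{An Exponential Rate without a Global Attractor}

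Take $d=3$, $\alpha=0.4$, $r(\cdot,0)=0$, $r(\cdot,1)=(0,-1,-2)$, and
\[
P_0=\begin{bmatrix}0.06&0.1&0.84\\0.06&0.1&0.84\\0.86&0.1&0.04\end{bmatrix},\qquad
P_1=\begin{bmatrix}0.16&0.1&0.74\\0.86&0.1&0.04\\0.06&0.1&0.84\end{bmatrix}.
\]

\begin{theorem}\label{thm:cycle}
For these data, \dg\ fails, \ddg\ holds, and $\Delta_N\le Ce^{-cN}$. Moreover, there is a nonempty open set of data $(p,r,\alpha)$ for which $\Psi$ has an attracting cycle of period two and $\Delta_N\le Ce^{-cN}$.
\end{theorem}

\begin{proof}
Consider the order $1,2,3$. After one step, $\mu=(x,0.1,0.9-x)$, and $x$ evolves by
\[
\psi(x)=\begin{cases}0.94-0.8\alpha+0.1x,&x\le\alpha-0.1,\\0.78+0.8\alpha-1.5x,&\alpha-0.1\le x\le\alpha,\\0.78+0.1\alpha-0.8x,&x\ge\alpha.\end{cases}
\]
For $\alpha=0.4$, the point $x^*=41/90>\alpha$ is fixed. The corresponding policy randomizes in state $1$, is passive elsewhere, and earns the largest possible reward, zero. So it solves ($P_1$) and is non-singular. A multiplier must make the all-passive policy greedy, with a tie in state $1$. This gives $\lambda_*=0$ and $\gamma=(0,-1,-2)$, which confirms the order. The eigenvalues of $K_1$ are $-0.8$ and $0$, so $\nu^*$ is stable.

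The points $0.3$ and $0.65$ form a cycle, so \dg\ fails. Every other $x$ is attracted to $x^*$, for the following reasons.
\begin{itemize}
\item The map $\psi$ is a contraction of $[0.4,0.5]$ into itself.
\item On $(0.3,0.4)$ we have $\psi^2(x)-0.3=1.2(x-0.3)$, so these points reach $[0.4,0.42)$.
\item The intervals $(0.5,0.65)$, $[0,0.3)$ and $(0.65,0.9]$ are mapped into $(0.3,0.42)$, $[0.62,0.65)$ and $[0.1,0.3)$, respectively.
\end{itemize}
The first coordinate of $\Psi$ is nonconstant on each affine piece. So the complement of the basin lies in finitely many lines. Thus \ddg\ holds, and Theorem~\ref{thm:stable} gives the rate.

For nearby data, the stable non-singular fixed point persists. The same condition determines the multiplier, so the order of the indices persists too. The constants $T,\delta,p_0$ can be chosen uniformly near the given data, and hence so can $\theta$ in Lemma~\ref{lem:outside}.

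Choose a finite $\theta$-dense subset of the unperturbed basin. Some iterate of $\Psi$ maps it to within $\delta/2$ of $\nu^*$. By continuity it remains in the basin for all nearby data. Theorem~\ref{thm:stable} therefore gives the exponential bound on a whole neighbourhood of the given data.

Now take $\alpha$ slightly larger than $0.4$. The point $x=(0.028+0.74\alpha)/1.08$ satisfies $x<\alpha-0.1$, $\psi(x)>\alpha$ and $\psi^2(x)=x$. Both points of this cycle lie in the interiors of affine pieces. The linear part of $\Psi^2$ there has eigenvalues $-0.08$ and $0$. So the cycle is attracting, and it survives all small perturbations of the data.
\end{proof}

\begin{remark}
The cycle has positive average loss, so the equivalent conditions of Theorem~\ref{thm:general} fail here. There is no contradiction, because $\Delta_N$ is defined by letting the horizon grow first. A finite system leaves the cycle and spends almost all of its time near $\nu^*$.
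\end{remark}

\section{Conclusion}

We have given rates for the asymptotic optimality of LIP. At a stable fixed point with a full basin, or with a dense basin and a positive kernel, the distance to the Lagrangian bound is $O(1/\sqrt N)$. It is exponentially small in the non-singular case, and it equals $\kappa/\sqrt N+O(1/N)$ in the singular case with non-degenerate noise. Under the Global Attractor Hypothesis alone, the true optimality gap can be of order $1/\log N$. We do not know whether that hypothesis permits a still slower rate. By Theorem~\ref{thm:general}, such an example would need $T\omega(T)$ to be unbounded.

\section{Appendix: Overview of the Probabilistic Tools}

\begin{enumerate}
\item[(A1)] \textbf{Concentration.} If $\bar Y$ is the average of $N$ independent $[0,1]$-valued variables, then $P(\bar Y-E\bar Y>s)\le e^{-2Ns^2}$. The same holds for a sample of size $N$ drawn without replacement \cite{Hoeffding}. For a variable $Y\ge0$, the bounds $P(Y>s)\le2e^{-s^2/K^2}$ for all $s>0$ and $\|Y\|_{L^q}\le K\sqrt q$ for all $q\ge2$ are equivalent, up to an absolute factor in $K$ \cite[Proposition 2.5.2]{Vershynin}.

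\item[(A2)] \textbf{Finite exchangeability} \cite[Theorem 4]{DF}. Draw $J$ balls from an urn that contains $N$ balls of $d$ colours. The laws of the colour sequences with and without replacement are within total variation distance $dJ/N$.

\item[(A3)] \textbf{Normal approximation} \cite[Theorem 1]{Bonis}. Let $Y_1,Y_2,\dots$ be i.i.d.\ centred vectors with finite fourth moment and covariance $\Gamma$. There is $C$, depending only on their law, such that
\[
\mathcal W_2\big(\mathrm{Law}(Y_1+\dots+Y_n),\mathcal N(0,n\Gamma)\big)\le C\qquad\text{for all }n.
\]
Here $\mathcal W_2$ is the least root mean square Euclidean distance over all couplings. The cited theorem has $\Gamma=I$. The general case follows by a linear change of variables on the range of $\Gamma$.

\item[(A4)] \textbf{Harris' theorem} \cite[Theorem 1.2]{HM}. Let a Markov kernel satisfy $\mathsf PW\le aW+b$ with $W\ge0$ and $0<a<1$. Suppose that for some $R>2b/(1-a)$, the measures $\mathsf P(z,\cdot)$ with $W(z)\le R$ dominate a common nonzero measure. Then $\mathsf P$ has a unique invariant law $\pi$. For every measurable $f$ with $|f|\le C(1+W)$, we have $|\mathsf P^tf-\int f\,d\pi|\le C'e^{-ct}(1+W)$ for some $C',c>0$.
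\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{Altman} E. Altman, \emph{Constrained Markov Decision Processes}, Chapman \& Hall/CRC, 1999.

\bibitem{ABS} K. Avrachenkov, V. S. Borkar and P. Shah, Lagrangian index policy for restless bandits with average reward, arXiv:2412.12641.

\bibitem{BLB} M. Bena\"im and J.-Y. Le Boudec, A class of mean field interaction models for computer and communication systems, \emph{Performance Evaluation} 65 (2008).

\bibitem{Bonis} T. Bonis, Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, \emph{Probab. Theory Related Fields} 178 (2020); arXiv:1905.13615.

\bibitem{BD} A. Braverman and J. G. Dai, Stein's method for steady-state diffusion approximations of $M/Ph/n+M$ systems, \emph{Ann. Appl. Probab.} 27 (2017).

\bibitem{Brown} D. B. Brown and J. E. Smith, Index policies and performance bounds for dynamic selection problems, \emph{Management Science} 66 (2020).

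\bibitem{Desroches} M. Desroches, E. Freire, S. J. Hogan, E. Ponce and P. Thota, Canards in piecewise-linear systems: explosions and super-explosions, \emph{Proc. R. Soc. A} 469 (2013).

\bibitem{DF} P. Diaconis and D. Freedman, Finite exchangeable sequences, \emph{Ann. Probab.} 8 (1980).

\bibitem{Ellison} G. Ellison, Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution, \emph{Rev. Econ. Stud.} 67 (2000).

\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.

\bibitem{GGY1} N. Gast, B. Gaujal and C. Yan, Exponential convergence rate for the asymptotic optimality of Whittle index policy, arXiv:2012.09064. Journal version: Exponential asymptotic optimality of Whittle index policy, \emph{Queueing Systems} 104 (2023).

\bibitem{GGY2} N. Gast, B. Gaujal and C. Yan, LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality, arXiv:2106.10067.

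\bibitem{GLM} N. Gast, D. Latella and M. Massink, A refined mean field approximation of synchronous discrete-time population models, arXiv:1807.08585.

\bibitem{GN} N. Gast and D. Narasimha, Model predictive control is almost optimal for restless bandit, arXiv:2410.06307.

\bibitem{Hahn} W. Hahn, \emph{Stability of Motion}, Springer, 1967.

\bibitem{HM} M. Hairer and J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963).

\bibitem{Hong1} Y. Hong, Q. Xie, Y. Chen and W. Wang, Restless bandits with average reward: breaking the uniform global attractor assumption, arXiv:2306.00196.

\bibitem{Hong2} Y. Hong, Q. Xie, Y. Chen and W. Wang, Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits, arXiv:2402.05689.

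\bibitem{Hong3} Y. Hong, Q. Xie, Y. Chen and W. Wang, Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption, arXiv:2405.17882.

\bibitem{Hong4} Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang, Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs, arXiv:2609.38132.

\bibitem{Nino} J. Ni\~no-Mora, Markovian restless bandits and index policies: a review, arXiv:2601.13045.

\bibitem{Ross} K. W. Ross, Randomized and past-dependent policies for Markov decision processes with multiple constraints, \emph{Operations Research} 37 (1989).

\bibitem{Verloop} I. M. Verloop, Asymptotically optimal priority policies for indexable and nonindexable restless bandits, \emph{Ann. Appl. Probab.} 26 (2016).

\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{Weber} R. R. Weber and G. Weiss, On an index policy for restless bandits, \emph{J. Appl. Probab.} 27 (1990).

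\bibitem{Whittle} P. Whittle, Restless bandits: activity allocation in a changing world, \emph{J. Appl. Probab.} 25A (1988).

\bibitem{YWY} C. Yan, W. Wang and L. Ying, Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation, arXiv:2410.15003.

\end{thebibliography}

\end{document}
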